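\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xt}{\tilde{\xi}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\col}{col}

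\begin{document}

\title{Prioritized Output Tracking Through Compatible Singularities Without Small Damping or Small References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the ultimate boundedness theorem of An, Lee, and Park for prioritized feedback linearization. That theorem requires the guaranteed tasks to be nonsingular, and their references and linearization residual to be small. We remove the smallness requirements and allow every guaranteed task to become singular, even on whole time intervals. We assume that the zero dynamics has a uniform attractor, that the references are compatible with the singularities in the sense of a bounded approximate inversion, and that exact tracking spends no time at rank changes and a limited fraction of time at singular points. First, for small initial tracking errors and large gains ordered by priority, a linearizer with arbitrary fixed damping achieves any accuracy, with bounds on the state and on the input energy per unit time that do not depend on the gains. Next, gains that grow without bound make all guaranteed errors converge to zero under the same bounds. The exponent $1/2$ relating error to gain cannot be increased. Finally, in the nonsingular case, the ultimate error is bounded by a constant times the residual divided by the gain, provided that the residual is small or the gain is large.
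\end{abstract}

\section{Introduction}

Loss of rank in the input gain matrix is a basic obstruction to input-output feedback linearization \cite{Isidori}. The linearizing input may be unbounded near a singular point, and the usual remedy is to damp the inverse \cite{NH,Wampler} and to order the outputs by priority \cite{Chiaverini}. An, Lee, and Park \cite{ALP} developed this remedy into a theory for nonlinear systems of arbitrary relative degree; a part of that work appeared as \cite{ALPtac}. The main theorem of \cite{ALP} concerns the first $i_0$ tasks, on a compact set where their input gain matrix has full rank. It assumes a strictly positive real gain design \cite{APL}, a spectral radius condition, and an asymptotically stable zero dynamics. It concludes that solutions starting near the origin are ultimately bounded, provided that the references of these tasks and the residual matrix $E_0$ left by the damping are small. The remaining tasks may be singular, but their errors are estimated only under a uniform positivity condition along the unknown trajectory.

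In this article, we show that the damped linearizer can guarantee tasks that are themselves singular, with no smallness of the damping or of the references. Our starting point is to compare the controller with a bounded input that nearly solves the tracking equations. This input is used only in the analysis. The difference between the two inputs appears as a dissipation term in a Lyapunov inequality that does not degenerate at singular points. It follows that large gains reduce the error while the input energy remains bounded, and this makes it possible to control the internal state. Such a comparison input always exists in the nonsingular case. At a singularity, its existence is a compatibility condition on the reference. We also need a stable zero dynamics, a limit on the time spent at singularities, and a small initial tracking error.

How does this compare with other ways of passing through a singularity? Conditions for exact tracking at singular points go back to \cite{HD,CIL}. Feedback designs include approximate linearization \cite{HSK}, switching \cite{TS}, and the recent continuation method of Borisevich \cite{Borisevich}. The last one treats isolated transversal singularities of square systems and proves a bounded excursion followed by recovery. It covers kinematic folds, which our compatibility condition generally excludes, whereas we treat task hierarchies and singular time intervals. For prioritized inverse kinematics, An and Lee \cite{AL} already compensate a large residual by large gains, but only in a nonsingular region. Our comparison of inputs follows the idea of the regularized extremal shift \cite{OK,Maksimov}, and our condition on the fraction of singular time resembles those for switched systems with unstable modes \cite{Zhai}. What we add is an estimate that is uniform over an infinite horizon, passes through a hierarchy of discontinuous projections, and includes input-driven internal dynamics.

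Section~\ref{sec:problem} describes the system, the controller, and the assumptions. Section~\ref{sec:tracking} proves the main result, Theorem~\ref{thm:main}. It also proves a sharper estimate for nonsingular tasks, Theorem~\ref{thm:regular}, and gives examples. The lemmas are proved in the appendices.

\subsection{Notations}

We write $M^+$, $\cR(M)$, and $\ker M$ for the pseudoinverse, the range, and the kernel of a matrix. As in \cite{ALP}, the subscript $1{:}i$ denotes a sum for inputs, $u_{1:i}=u_1+\dots+u_i$, and a stack for task quantities, $J_{1:i}=\col(J_1,\dots,J_i)$. Empty sums are zero. The subscript $0$ abbreviates $1{:}i_0$, and $A_0,B_0,K_0,X_0$ are block diagonal. The distance to the empty set is $\infty$. Positive constants $c$ and $C$ may change from line to line. They never depend on the gains $\gamma_i$, the time, the solution, or the choice of a reference within the family fixed below.

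\section{Prioritized Tracking Problem and Compatible Singularities}\label{sec:problem}

\subsection{System and References}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad y_i=h_i(x)\quad(1\le i\le k),
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, and smooth data on $\mathbb{R}^n$. Tasks with smaller indices have higher priority. We work on a bounded open set $\cD$ on which each scalar output $h_{ij}$ satisfies $L_GL_f^lh_{ij}=0$ for $0\le l\le r_{ij}-2$, where $r_{ij}\ge1$. Let $\xi_i(x)$ collect the functions $L_f^lh_{ij}$, $0\le l<r_{ij}$. Then
\[
\dot\xi_i=A_i\xi_i+B_i\big(\kappa_i(x)+J_i(x)u\big),
\]
where $(A_i,B_i)$ represents chains of integrators, so that $B_i^\top B_i=I$ and $B_i^\top A_i=0$. Fix a compact set $\cC\subset\cD$ and an integer $1\le i_0\le k$. We call the first $i_0$ tasks \emph{guaranteed}.

The mutually orthogonal projectors $P_i$ are defined by $P_1+\dots+P_i=J_{1:i}^+J_{1:i}$. Put $W_i=J_iP_i$, which is $L_{ii}Q_i$ in \cite{ALP}. Then $J_iP_j=0$ for $j>i$ and $\cR(W_i^\top)=\cR(P_i)$. Let $\sigma=\lambda_{\min}(J_0J_0^\top)^{1/2}$. For $i\le i_0$, the vector $W_i^\top s$ has the form $J_0^\top\col(s',s,0)$, and hence
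\begin{equation}\label{eq:sigma}
\|W_i^\top s\|\ge\sigma\|s\|.
\end{equation}
Define the \emph{singular set} and the \emph{rank-change sets} by
\begin{align*}
\cS&=\{x\in\cD:\sigma(x)=0\},\\
\cN_i&=\{x\in\cD:\operatorname{rank}J_{1:j}\text{ is not locally constant at $x$ for some }j\le i\}.
\end{align*}
They are closed in $\cD$, and $\cN_1\subset\dots\subset\cN_{i_0}\subset\cS$. For $j\le i$, the matrices $J_{1:j}^+$, $P_j$, and $W_j^+$ are continuous on $\cD\setminus\cN_i$, because their ranks are locally constant there.

A \emph{reference} is a continuous function $w=(\xi^\star,\kappa^\star)$ on $[0,\infty)$ with $\dot\xi_i^\star=A_i\xi_i^\star+B_i\kappa_i^\star$. Throughout, references belong to a family $\cY$ that is invariant under forward time shifts and compact for locally uniform convergence. Thus $\cY$ is uniformly equicontinuous, and its set of values $\cW$ is compact. Every bounded reference with uniformly continuous $\kappa^\star$ belongs to such a family, namely the closure of its shifts. We write
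\[
\xt_i=\xi_i(x)-\xi_i^\star,\qquad d_i=\kappa_i(x)-\kappa_i^\star,\qquad a_i=d_i+J_i(x)u,
\]
so that $\dot{\xt}_i=A_i\xt_i+B_ia_i$. The vector $a_i$ is the error in the highest output derivatives.

\subsection{Prioritized Linearizer}

For $i\le i_0$, choose $\vartheta,\varsigma_i>0$ and $X_i=X_i^\top>0$ such that
\begin{equation}\label{eq:KYP}
K_i=B_i^\top X_i,\qquad X_iA_i+A_i^\top X_i\le-2\vartheta X_i+2\varsigma_iK_i^\top K_i .
\end{equation}
The gains in \cite{ALP} satisfy \eqref{eq:KYP} by the Kalman--Yakubovich--Popov equations used there. For any $\vartheta$ and $\varsigma_i$, one solution is $X_i^{-1}=2\varsigma_i\int_0^\infty e^{-2\vartheta t}e^{-A_it}B_iB_i^\top e^{-A_i^\top t}dt$. We use the commands
\[
v_i=\kappa_i^\star-\gamma_is_i,\qquad s_i=K_i\xt_i,
\]
with scalar gains $\gamma_i\ge1$ that may depend continuously on time. The feedback is $u=u_0+u_c$, where $u_0=u_{1:i_0}$ serves the guaranteed tasks.

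\begin{assumption}\label{as:lin}
For $1\le i\le i_0$,
\begin{equation}\label{eq:law}
u_i=T_iW_i^\top(v_i-\kappa_i)+\Theta_iu_{1:i-1}.
\end{equation}
The matrices $T_i(x)$ and $\Theta_i(x)$ are bounded on $\cD$ and continuous on $\cD\setminus\cN_i$. They satisfy $T_iP_i=P_iT_i$, $\Theta_i=P_i\Theta_i$, and $T_i+T_i^\top\ge\tau I$ for a constant $\tau>0$.
\end{assumption}

In particular, $u_i\in\cR(P_i)$. The canonical linearizer of \cite{ALP} is \eqref{eq:law} with
\[
T_i=(W_i^\top W_i+\lambda_i^2I)^{-1},\qquad \Theta_i=-T_iW_i^\top J_i .
\]
It satisfies Assumption~\ref{as:lin} for all continuous damping functions $\lambda_i$ lying between two positive constants. We need much less information about the other tasks.

\begin{assumption}\label{as:low}
There is an upper semicontinuous set-valued map $\cU$ on $\cW\times\cD\times\mathbb{R}^m$, independent of the gains $\gamma_i$, such that $u_c(t,x)\in\cU(w(t),x,u_0(t,x))$. Each $\cU(w,x,u_0)$ is a nonempty compact convex subset of $\ker J_0(x)$ whose elements have norm at most $C(1+\|u_0\|)$.
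\end{assumption}

For example, let the lower-priority tasks use \eqref{eq:law} with bounded coefficients and fixed gains, and add a bounded input in $\ker J_{1:k}$. One may then take for $\cU$ the convex hull of all limit values of $u_c$ at $(w,x,u_0)$.

\subsection{Zero Dynamics Along a Reference}

\begin{definition}
A trajectory $x:[0,t_1]\to\cC$ of \eqref{eq:plant} with a square integrable input is \emph{$i$-exact} for $w\in\cY$ if $\xt_{1:i}\equiv0$. It is a \emph{solution of the zero dynamics} if it is $i_0$-exact and, almost everywhere,
\begin{equation}\label{eq:zero}
u\in\bar u+\cU(w,x,\bar u),\qquad \bar u=-J_0^+d_0 .
\end{equation}
\end{definition}

Thus the guaranteed tasks are inverted without damping, while the lower-priority controller stays in place.

\begin{assumption}\label{as:zero}
There are nonempty compact sets $\cA\subset\intr\cC_1$ and $\cC_1\subset\intr\cC$ with the following properties. For every $w\in\cY$, every solution of the zero dynamics starting in $\cC_1$ stays in $\intr\cC$. For every $\varepsilon>0$, there is $\mathsf T_\varepsilon>0$ such that all these solutions satisfy $\dist(x(t),\cA)\le\varepsilon$ at all $t\ge\mathsf T_\varepsilon$ in their domains.
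\end{assumption}

Neither $\cA$ nor $\cC_1$ has to be small, so the references of all tasks may be large.

\subsection{Compatible Singularities}

The next assumption replaces the rank condition of \cite{ALP}.

\begin{assumption}\label{as:comp}
The following statements hold.
\begin{itemize}
\item[(a)] There are a constant $\mathsf L$ and bounded functions $\hat u_i(w,x)\in\cR(P_i(x))$ on $\cW\times\cD$ such that $\hat a_i=d_i+J_i\hat u_{1:i}$ satisfies $\|\hat a_i\|\le\mathsf L\|\xt_{1:i}\|$ for $1\le i\le i_0$.
\item[(b)] For $1\le i\le i_0$, every $i$-exact trajectory lies outside $\cN_i$ for almost all $t$.
\item[(c)] There are $\ell>0$ and $\theta\ge0$ such that every $i_0$-exact trajectory of duration at most $\ell$ spends time at most $\theta\ell$ in $\cS$, and
\[
\alpha\coloneqq\frac{2\vartheta-\theta\Lambda}{6}>0,\qquad
\Lambda\coloneqq\max_{i\le i_0}\ \max_{\xi\ne0}\frac{2\varsigma_i\|K_i\xi\|^2+2\mathsf L\|K_i\xi\|\|\xi\|}{\xi^\top X_i\xi}.
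\]
\end{itemize}
\end{assumption}

The functions $\hat u_i$ need not be continuous, and the controller does not use them. If $J_0$ has full row rank on the closure of $\cD$, the assumption holds with $\hat u_i=P_i\bar u$ and $\mathsf L=\theta=0$. If $i_0$-exact trajectories meet $\cS$ only at isolated times, then (c) holds with $\theta=0$ for every choice in \eqref{eq:KYP}.

\begin{remark}
Item (a) has a simple meaning when only the last guaranteed task is singular. Suppose that $J_{1:i_0-1}$ and $\partial\xi_0/\partial x$ have full row rank on the closure of $\cD$. Suppose also that $J_0u=-d_0$ has uniformly bounded solutions at all $(w,x)$ with $\xt_0=0$ and $x$ in a neighborhood of that closure. Then (a) holds.

Indeed, if $\xt_0(w,x)$ is small, the implicit function theorem gives $x'$ with $\xt_0(w,x')=0$ and $\|x-x'\|\le C\|\xt_0\|$. A bounded solution $u'$ at $x'$ satisfies $\|d_0+J_0u'\|\le C\|\xt_0\|$ at $x$. If $\xt_0$ is not small, the same holds with $u'=0$. Set $\hat u_i=-P_iJ_{1:i_0-1}^+d_{1:i_0-1}$ for $i<i_0$ and $\hat u_{i_0}=P_{i_0}u'$. For $i<i_0$ we have $\hat a_i=0$ and $\|\hat u_i-P_iu'\|\le C\|\xt_0\|$, and the latter bound gives $\|\hat a_{i_0}\|\le C\|\xt_0\|$.
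\end{remark}

\section{Prioritized Output Tracking Through Singularities}\label{sec:tracking}

\subsection{Lyapunov Analysis of the Tracking Errors at Singular Points}

In this subsection, all inputs are values of the feedback at a point $(t,x)\in[0,\infty)\times\cD$. Put $\ut_i=u_i-\hat u_i$. Since $v_i-\kappa_i=-\gamma_is_i-d_i$, the law \eqref{eq:law} gives
\begin{equation}\label{eq:key}
-\gamma_iW_i^\top s_i=T_i^{-1}(\ut_i-\Theta_i\ut_{1:i-1})+q_i,\qquad
q_i\coloneqq T_i^{-1}(\hat u_i-\Theta_i\hat u_{1:i-1})+W_i^\top d_i .
\end{equation}
By Assumption~\ref{as:lin}, $T_i^{-1}$ is bounded and its symmetric part is uniformly positive definite. The vector $q_i$ is bounded and does not depend on the gains. We also have
\begin{equation}\label{eq:a}
a_i=\hat a_i+J_i\ut_{1:i-1}+W_i\ut_i .
\end{equation}
Define
\begin{gather*}
V_i=\xt_i^\top X_i\xt_i,\qquad D_i=\|\ut_i\|^2,\qquad D=\sum_{i\le i_0}D_i,\qquad R_i=q_i^\top\ut_i,\\
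\Psi_i=2\varsigma_i\|s_i\|^2+2\mathsf L\|s_i\|\|\xt_i\|\le\Lambda V_i .
\end{gather*}
By \eqref{eq:KYP}, the expression $\dot V_i=2\xt_i^\top X_i(A_i\xt_i+B_ia_i)$ is at most $-2\vartheta V_i+2\varsigma_i\|s_i\|^2+2s_i^\top a_i$. Young's inequality, Assumption~\ref{as:comp}(a), and \eqref{eq:key} give
\begin{align*}
2s_i^\top(\hat a_i+J_i\ut_{1:i-1})&\le2\mathsf L\|s_i\|\|\xt_i\|+\alpha V_i+C\sum_{j<i}(V_j+D_j),\\
2\gamma_is_i^\top W_i\ut_i&\le-c_1D_i+C\sum_{j<i}D_j-2R_i
\end{align*}
for a constant $c_1>0$. As $\gamma_i\ge1$, we obtain
\begin{equation}\label{eq:V}
\dot V_i\le(\alpha-2\vartheta)V_i+\Psi_i+C\sum_{j<i}(V_j+D_j)-\frac{c_1D_i+2R_i}{\gamma_i}.
\end{equation}
Furthermore, \eqref{eq:sigma}, \eqref{eq:key}, \eqref{eq:a}, and Assumption~\ref{as:low} imply
\begin{equation}\label{eq:aux}
\begin{aligned}
\gamma_i^2\sigma^2\|s_i\|^2&\le C(1+D), &\qquad |R_i|&\le C\sqrt{D_i},\\
\|a_0\|&\le C(\|\xt_0\|+\sqrt D), & \|u\|&\le C(1+\sqrt D).
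\end{aligned}
\end{equation}
No lower bound on $\sigma$ has been used.

\subsection{Passing to Solutions of the Discontinuous System}

The projectors may jump at rank changes, so even $u_0$ may be discontinuous. For a locally bounded function $Z(t,x)$, let $\cK[Z](t,x)$ be the convex hull of all limits of $Z(t_n,x_n)$ with $(t_n,x_n)\to(t,x)$, constant sequences included. This map is upper semicontinuous with nonempty compact convex values.

A \emph{solution of the closed loop} is a trajectory of \eqref{eq:plant} whose measurable input satisfies $u(t)\in\cK[u](t,x(t))$ almost everywhere. This class contains the Krasovskii solutions considered in \cite{ALP}. By the standard theory of upper semicontinuous convex inclusions \cite[\S7]{Filippov} and measurable selection, solutions exist locally and can be continued while they remain in a compact subset of $\cD$.

\begin{lemma}\label{lem:lift}
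Let $Z(t,x)$ be locally bounded, take values in a closed convex set, and have the feedback $u(t,x)$ as its first component. Along every closed-loop solution there is a measurable $Z(t)\in\cK[Z](t,x(t))$ with first component $u(t)$. If $F(t,x,Z)$ is continuous, convex in $Z$ on that set, and satisfies $F(t,x,Z(t,x))\le0$ everywhere, then $F(t,x(t),Z(t))\le0$ almost everywhere.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

We apply the lemma to $Z=(u,D_1,\dots,D_{i_0},R_1,\dots,R_{i_0})$. Along a solution, $D_i$ and $R_i$ will always denote the components of this selection. Then \eqref{eq:V} and \eqref{eq:aux} hold almost everywhere along every solution, including those that slide on a singular set.

The next lemma transfers information from exact trajectories to nearly exact ones.

\begin{lemma}\label{lem:compact}
\begin{itemize}
\item[(a)] Let $x_n:[0,t_n]\to\cC$ be plant trajectories with bounded $t_n$ and uniformly integrable inputs $u_n$, and let $w_n\in\cY$. Extend $x_n$ as a constant and $u_n$ by zero. Along a subsequence, $t_n\to t_\infty$, $w_n\to w\in\cY$, $x_n\to x$ uniformly, and $u_n\to u$ weakly in $L^1$, where $(x,u)$ solves \eqref{eq:plant} on $[0,t_\infty]$.
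\item[(b)] Let $\cZ$ be closed in $\cD$, and suppose that every $i$-exact trajectory of duration at most $\ell$ spends time at most $\mu$ in $\cZ$. For all $N,\varepsilon>0$ there is $\rho>0$ with the following property. On any interval of length at most $\ell$, a plant trajectory in $\cC$ with $\|u\|_{L^2}\le N$ and $\|\xt_{1:i}\|\le\rho$ spends time at most $\mu+\varepsilon$ within distance $\rho$ of $\cZ$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compact}.
\end{proof}

The term $R_i$ in \eqref{eq:V} need not be small at each time. The essential point is that its integral is small.

\begin{lemma}\label{lem:cross}
Suppose that Assumptions~\ref{as:lin}, \ref{as:low}, and \ref{as:comp} hold, and let $N>0$. There is a bounded nondecreasing function $\varpi$, independent of the gains, with $\varpi(\delta)\to0$ as $\delta\downarrow0$ and with the following property. Let $i\le i_0$, and let a closed-loop solution stay in $\cC$ on an interval $I$ of length at most $\ell$. If
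\[
\int_ID\,dt\le N,\qquad \sup_I\|\xt_{1:i}\|\le\delta,\qquad \int_ID_j\,dt\le\delta^2\quad(j<i),
\]
then $|\int_IR_i\,dt|\le\varpi(\delta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cross}.
\end{proof}

It remains to treat the internal state. Outside $\cN_{i_0}$, the feedback $u_0$ is continuous and belongs to $\cR(J_0^\top)$. By Assumption~\ref{as:low}, every closed-loop solution therefore satisfies
\begin{equation}\label{eq:star}
u\in u_0+\cU(w,x,u_0),\qquad u_0=\bar u+J_0^+a_0,
\end{equation}
for almost all $t$ with $x(t)\notin\cN_{i_0}$. Given a constant $\mathsf M$, call a plant trajectory in $\cC$ \emph{$\delta$-accurate} if it satisfies \eqref{eq:star} in this sense, $\|\xt_0\|\le\delta$, and there is a function $\varrho\ge0$ such that
\[
\|a_0\|\le\varrho,\qquad\|u\|\le\mathsf M(1+\varrho),\qquad\int_I\varrho\,dt\le\delta
\]
for all subintervals $I$ of length at most one.

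\begin{lemma}\label{lem:shadow}
Suppose that Assumptions~\ref{as:low}, \ref{as:zero}, and \ref{as:comp}(b) hold. For all $\mathsf M,\varepsilon>0$ there are $\delta,\mathsf T>0$ such that every $\delta$-accurate trajectory $x:[0,t_1]\to\cC$ with $x(0)\in\cC_1$ stays in $\intr\cC$ and satisfies $\dist(x(t),\cA)\le\varepsilon$ for $\mathsf T\le t\le t_1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shadow}.
\end{proof}

\subsection{Main Result}

Put $g_i=\gamma_i\gamma_{i+1}\cdots\gamma_{i_0}$ and $g_{i_0+1}=1$. We call the gains \emph{admissible} if the functions $\gamma_i:[0,\infty)\to[1,\infty)$ are locally Lipschitz and nondecreasing, and $\dot g_1\le\alpha g_1$. This implies $\dot g_i\le\alpha g_i$ for all $i$. Constant gains are admissible.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:lin}, \ref{as:low}, \ref{as:zero}, and \ref{as:comp} hold. There are constants $C,\delta_0>0$ and a nonincreasing function $\omega$ on $[1,\infty)$, with $\omega(\gamma)\ge1/\gamma$ and $\omega(\gamma)\to0$ as $\gamma\to\infty$, for which the following is true. For admissible gains, define
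\[
\cE(t)=\sum_{i=1}^{i_0}g_i(t)\|\xt_i(t)\|^2,\qquad
\Delta(t)=\sum_{i=1}^{i_0}g_{i+1}(t)\,\omega(\gamma_i(t)).
\]
If $w\in\cY$, $x(0)\in\cC_1$, $\cE(0)\le\delta_0$, and $\sup_t\Delta(t)\le\delta_0$, then:
\begin{itemize}
\item[(a)] a closed-loop solution exists, and every maximal solution is defined on $[0,\infty)$, stays in $\intr\cC$, and satisfies $\int_t^{t+1}\|u\|^2\le C$ for all $t\ge0$;
\item[(b)] every maximal solution satisfies, for all $t\ge0$,
\begin{equation}\label{eq:main}
\cE(t)+\int_t^{t+1}\|a_0\|^2\le C\Big(e^{-\alpha t}\cE(0)+\sup_{0\le t'\le t}e^{-\alpha(t-t')/2}\Delta(t')\Big);
\end{equation}
\item[(c)] for every $\varepsilon>0$ there are $\delta,\mathsf T>0$, independent of the gains, the reference, and the solution, such that $\Delta\le\delta$ on $[t_*,\infty)$ implies $\dist(x(t),\cA)\le\varepsilon$ for all $t\ge t_*+\mathsf T$.
\end{itemize}
\end{theorem}

\begin{proof}
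\emph{Step 1: a Lyapunov function for the hierarchy.} For $0<\beta\le1$, let
\[
H=\sum_{i=1}^{i_0}\beta^ig_iV_i,\qquad Q=\sum_{i=1}^{i_0}\beta^ig_{i+1}D_i .
\]
For $j<i$ we have $g_i\le g_{j+1}\le g_j$. Hence
\[
\sum_i\beta^ig_i\sum_{j<i}(V_j+D_j)\le i_0\beta(H+Q).
\]
Multiply \eqref{eq:V} by $\beta^ig_i$, sum, and use $\dot g_i\le\alpha g_i$. For a sufficiently small $\beta$, fixed from now on and independent of the gains, we get
\begin{equation}\label{eq:H1}
\dot H\le(3\alpha-2\vartheta)H+\sum_i\beta^ig_i\Psi_i-\frac{c_1}2Q-2\sum_i\beta^ig_{i+1}R_i .
\end{equation}

\emph{Step 2: consequences of a provisional bound.} Consider an interval $I=[t_0,t_0']$ of length at most $\ell$ on which $x\in\cC$ and
\begin{equation}\label{eq:prov}
H(t)+\int_{t_0}^tQ\le1 .
\end{equation}
With $N=\beta^{-i_0}$, this gives $\int_ID\le N$. By \eqref{eq:aux}, $\|u\|_{L^2(I)}\le N'$ for a fixed $N'$. It also gives
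\[
V_j\le\frac N{\gamma_i(t_0)}\quad(j\le i),\qquad\int_ID_j\le\frac N{\gamma_i(t_0)}\quad(j<i).
\]
Lemma~\ref{lem:cross} therefore applies on each subinterval with $\delta=C_1\gamma_i(t_0)^{-1/2}$, where $C_1$ is fixed. Define $\omega(\gamma)=\max\{1/\gamma,\varpi(C_1\gamma^{-1/2})\}$. Then
\begin{equation}\label{eq:R}
\Big|\int_{t_0}^tR_i\Big|\le\omega(\gamma_i(t_0))\qquad(t\in I).
\end{equation}
The definition of $\Delta$ and admissibility give
\begin{equation}\label{eq:Delta}
\sum_i\frac{g_{i+1}}{\gamma_i}\le\Delta,\qquad\Delta(t')\le e^{\alpha(t'-t)}\Delta(t)\quad(t'\ge t).
\end{equation}

Take $\rho$ from Lemma~\ref{lem:compact}(b) with $i=i_0$, $\cZ=\cS$, $\mu=\theta\ell$, $\varepsilon=\alpha\ell/\Lambda$, and the input bound $N'$. On $I$ we have $\|\xt_0\|^2\le C/\gamma_{i_0}\le C\delta_0\le\rho^2$ if $\delta_0$ is small. Let $b(t)=1$ when $\dist(x(t),\cS)\le\rho$, and $b(t)=0$ otherwise. Then
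\begin{equation}\label{eq:b}
\Lambda\int_Ib\le(\theta\Lambda+\alpha)\ell .
\end{equation}

\emph{Step 3: contraction over one interval.} Where $b=1$, we use $\sum_i\beta^ig_i\Psi_i\le\Lambda H$. Where $b=0$, compactness of $\cC$ gives a fixed positive lower bound for $\sigma$. There, \eqref{eq:aux} yields
\[
\Psi_i\le\alpha V_i+C\|s_i\|^2\le\alpha V_i+C(1+D)/\gamma_i^2,
\]
and so $\sum_i\beta^ig_i\Psi_i\le\alpha H+C\Delta(1+Q)$ by \eqref{eq:Delta}. For small $\delta_0$, \eqref{eq:H1} becomes
\[
\dot H+\frac{c_1}4Q\le(4\alpha-2\vartheta+\Lambda b)H+C\Delta(t_0)-2\sum_i\beta^ig_{i+1}R_i .
\]
Multiply by $\phi(t)=\exp\int_{t_0}^t(2\vartheta-4\alpha-\Lambda b)$ and integrate. On $I$, the function $\phi$ lies between two fixed positive constants. Both $\phi g_{i+1}$ and its derivative are bounded by $Cg_{i+1}(t_0)$ in absolute value. Integration by parts and \eqref{eq:R} thus give
\[
\Big|\int_{t_0}^t\phi g_{i+1}R_i\Big|\le Cg_{i+1}(t_0)\,\omega(\gamma_i(t_0)).
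\]
Consequently, $\phi(t)H(t)+\frac{c_1}4\int_{t_0}^t\phi Q\le H(t_0)+C\Delta(t_0)$. If $I$ has length $\ell$, then \eqref{eq:b} and the definition of $\alpha$ give $\phi(t_0+\ell)\ge e^{\alpha\ell}$. Hence, for a fixed $C_2\ge1$,
\begin{align}
H(t)+\int_{t_0}^tQ&\le C_2\big(H(t_0)+\Delta(t_0)\big)\qquad(t\in I),\label{eq:w1}\\
H(t_0+\ell)&\le e^{-\alpha\ell}H(t_0)+C_2\Delta(t_0)\qquad(\text{if }t_0'=t_0+\ell).\label{eq:w2}
\end{align}

\emph{Step 4: removal of the provisional bound.} Let $x$ stay in $\cC$ on $[0,t_1]$. If $C_2(H(t_0)+\Delta(t_0))<1$, then \eqref{eq:w1} and continuity show that \eqref{eq:prov} holds on all of $[t_0,t_0+\ell]\cap[0,t_1]$. For small $\delta_0$, this applies inductively at $t_0=0,\ell,2\ell,\dots$, because \eqref{eq:w2} keeps $H(t_0)$ below $H(0)+C_2\delta_0/(1-e^{-\alpha\ell})$.

Now iterate \eqref{eq:w2}, sum the geometric series, and use \eqref{eq:w1} and \eqref{eq:Delta}. This bounds
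\[
H(t)+\int_t^{\min\{t+1,t_1\}}D
\]
by the right-hand side of \eqref{eq:main}. Since $c\,\cE\le H\le C\cE$, the bounds \eqref{eq:aux} give \eqref{eq:main} and the input bound in (a), with the integrals truncated at $t_1$.

\emph{Step 5: the internal state.} Take $\varrho=C(\|\xt_0\|+\sqrt D)$. By \eqref{eq:aux} and Step 4, the solution is $C\sqrt{\delta_0}$-accurate on $[0,t_1]$, with a fixed $\mathsf M$. Choose $\varepsilon_0>0$ such that the closed $\varepsilon_0$-neighborhood of $\cA$ lies in $\cC_1$. Reduce $\delta_0$ so that Lemma~\ref{lem:shadow} applies with $\varepsilon_0$. The solution then cannot reach the boundary of $\cC$. It is therefore complete, which proves (a) and (b). It also lies in $\cC_1$ after a fixed time.

If $\Delta\le\delta$ on $[t_*,\infty)$, Step 4 shows that the solution is $C(\delta+e^{-\alpha\mathsf T'/2})^{1/2}$-accurate from time $t_*+\mathsf T'$ on. Taking $\delta$ small and $\mathsf T'$ large, and applying Lemma~\ref{lem:shadow} from that time, proves (c).
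\end{proof}

The condition on $\Delta$ orders the gains in the same way as the priorities, and it can always be met.

\begin{corollary}\label{cor:main}
Suppose that the assumptions of Theorem~\ref{thm:main} hold. Consider solutions with $w\in\cY$, $x(0)\in\cC_1$, and $\cE(0)\le\delta_0$.
\begin{itemize}
\item[(a)] Constant gains can make $\Delta$ arbitrarily small. Whenever they satisfy $\Delta\le\delta_0$,
\[
\limsup_{t\to\infty}\|\xt_i(t)\|\le C\sqrt{\Delta/g_i}\qquad(1\le i\le i_0).
\]
\item[(b)] There are admissible unbounded gains, the same for all these solutions, for which Theorem~\ref{thm:main}(a) holds and, as $t\to\infty$,
\[
\xt_0(t)\to0,\qquad e^{\alpha t/2}\xt_1(t)\to0,\qquad\int_t^{t+1}\|a_0\|^2\to0,\qquad\dist(x(t),\cA)\to0 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (a), choose $\gamma_{i_0},\gamma_{i_0-1},\dots,\gamma_1$ successively large and use \eqref{eq:main}. For (b), choose in the same order strictly increasing sequences $\gamma_i^{(n)}\ge1$, $n\ge0$, with
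\[
g_{i+1}^{(n+1)}\,\omega(\gamma_i^{(n)})\le\frac{\delta_0}{i_0(n+1)} .
\]
These sequences tend to infinity. Interpolate them linearly in $n$, and parametrize the resulting path so that $g_1(t)=g_1(0)e^{\alpha t}$. The gains are admissible, $\Delta\le\delta_0$, and $\Delta(t)\to0$. Now apply Theorem~\ref{thm:main}.
\end{proof}

When the guaranteed tasks are nonsingular, one common gain suffices and the allowed initial error does not shrink as it grows. In this case the linearizers of \cite{ALP} have the form
\begin{equation}\label{eq:reg}
u_0=J_0^+M(x)(v_0-\kappa_0),\qquad M=I-E_0,
\end{equation}
where $M$ is continuous and block lower triangular, with $M_{ii}+M_{ii}^\top\ge2\varsigma_iI$ on $\cC$. Let $\mathsf M_E=\max_{\cC}\|E_0\|$, and fix any upper bound $\bar{\mathsf M}$ for $\mathsf M_E$.

\begin{theorem}\label{thm:regular}
Let $\cS=\emptyset$, let Assumptions~\ref{as:low} and \ref{as:zero} hold, and use \eqref{eq:reg} with a constant gain $\gamma_1=\dots=\gamma_{i_0}=\gamma\ge1$. Consider either of two cases:
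\begin{itemize}
\item[(i)] $\mu=\mathsf M_E$, with $\gamma$ arbitrary and with the constants below independent of $E_0$;
\item[(ii)] $\mu=1/\gamma$, with $E_0$ fixed but of any size.
\end{itemize}
There is $\delta_0>0$ such that, if $\mu\le\delta_0$, $w\in\cY$, $x(0)\in\cC_1$, and $\|\xt_0(0)\|\le\delta_0$, then every maximal solution is defined on $[0,\infty)$, stays in $\intr\cC$, and satisfies
\begin{equation}\label{eq:regbound}
\|\xt_0(t)\|\le C\big(e^{-ct}\|\xt_0(0)\|+\mathsf M_E/\gamma\big).
\end{equation}
For every $\varepsilon>0$ there are $\delta,\mathsf T>0$ such that, if also $\mu\le\delta$, then $\dist(x(t),\cA)\le\varepsilon$ for $t\ge\mathsf T$.
\end{theorem}

\begin{proof}
We use the classical separation of fast and slow variables \cite{KKO}. Work on an interval $[0,t_1]$ on which $x\in\cC$. Write $s=K_0\xt_0$ and $\xi^\circ=\|\xt_0(0)\|\le1$. The constants $c,C$ depend on $E_0$ only through $\bar{\mathsf M}$ and the $\varsigma_i$. We have $a_0=-\gamma Ms+E_0d_0$. Since $\vartheta V_i+2(\gamma-1)\varsigma_i\|s_i\|^2\ge c\gamma\|s_i\|^2$, \eqref{eq:KYP} and Young's inequality give
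\[
\dot V_i\le-\vartheta V_i-c\gamma\|s_i\|^2+C\gamma\sum_{j<i}\|s_j\|^2+C\mathsf M_E^2 .
\]
Summing with weights $\beta^i$, for small $\beta$, yields $\|\xt_0(t)\|\le C(e^{-\vartheta t/2}\xi^\circ+\mathsf M_E)$.

The matrices $K_iB_i=B_i^\top X_iB_i$ are positive definite. For a constant vector $z^\circ$, the variable $z=\gamma s-z^\circ$ satisfies
\[
\dot z=\gamma K_0B_0(-Mz+p),\qquad p=(K_0B_0)^{-1}K_0A_0\xt_0+E_0d_0-Mz^\circ .
\]
For small $\beta$, the derivative of $\sum_i\beta^iz_i^\top(K_iB_i)^{-1}z_i$ is at most $\gamma(-c\|z\|^2+C\|p\|^2)$. Hence
\begin{equation}\label{eq:fast}
\|z(t)\|^2\le Ce^{-c\gamma(t-t_0)}\|z(t_0)\|^2+C\gamma\int_{t_0}^te^{-c\gamma(t-t')}\|p(t')\|^2dt' .
\end{equation}
Taking $z^\circ=0$ and $t_0=0$ gives
\begin{equation}\label{eq:s}
\gamma\|s(t)\|\le C(\gamma e^{-c\gamma t}+e^{-ct})\xi^\circ+C\mathsf M_E .
\end{equation}
Next, $\zeta=\xt_0-B_0(K_0B_0)^{-1}s$ satisfies $B_0^\top X_0\zeta=K_0\zeta=0$. By \eqref{eq:KYP},
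\[
\frac d{dt}\,\zeta^\top X_0\zeta=2\zeta^\top X_0A_0\xt_0\le-\vartheta\,\zeta^\top X_0\zeta+C\|s\|^2 .
\]
Together with \eqref{eq:s}, this proves \eqref{eq:regbound} on $[0,t_1]$.

We claim that the solution is $\delta'$-accurate, for any given $\delta'>0$, once $\xi^\circ$ and $\mu$ are small. The sets $\cN_i$ are empty, so \eqref{eq:star} holds almost everywhere and $\|u\|\le C(1+\|a_0\|)$. We may therefore take $\varrho=\|a_0\|$. By \eqref{eq:s},
\begin{equation}\label{eq:L1}
\int_t^{t+h}\|a_0\|\le C(\xi^\circ+h\mathsf M_E).
\end{equation}
This proves the claim in case (i).

In case (ii), let $h=\gamma^{-1/2}$, fix $t\ge h$, and let $z^\circ$ be the value of $M^{-1}E_0d_0$ at time $t$. Then $a_0(t)=-Mz(t)$ and $\|z(t-h)\|\le C\gamma$. By \eqref{eq:L1}, $x$ varies by at most $C(\xi^\circ+h)$ on $[t-h,t]$. Uniform continuity of $M$, equicontinuity of $\cY$, and \eqref{eq:regbound} show that $\sup_{[t-h,t]}\|p\|\to0$ uniformly as $(\xi^\circ,1/\gamma)\to0$. By \eqref{eq:fast},
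\[
\|a_0(t)\|\le C\gamma e^{-c\sqrt\gamma}+C\sup_{[t-h,t]}\|p\|\to0
\]
uniformly as well. The interval $[0,h]$ is covered by \eqref{eq:L1}, and the claim follows.

Lemma~\ref{lem:shadow} now gives $\delta_0$ for which solutions stay in $\intr\cC$ and lie in $\cC_1$ after a fixed time. If $\mu$ is small, \eqref{eq:regbound} makes the error as small as needed after a further fixed time. Applying the claim and Lemma~\ref{lem:shadow} from that time proves the last assertion.
\end{proof}

\begin{remark}
Case (i) with $\gamma=1$ covers the setting of the main theorem of \cite{ALP}, provided that $\kappa^\star$ is uniformly continuous. Fix the Lipschitz Lyapunov function $V_{\eta_0}$ of \cite{ALP}, and take for $\cU$ the set-valued bound used there, projected onto $\ker J_0$. The $\eta_0$-velocities of \eqref{eq:zero} lie within $C(\sup\|\xi_0^\star\|+\sup\|\kappa_0^\star\|+\mathsf M_E)$ of the zero dynamics inclusion of \cite{ALP}. When this number is small, $V_{\eta_0}$ decreases at a uniform rate between any two prescribed small positive levels. Products of its sublevel sets with balls in $\xi_0$ then satisfy Assumption~\ref{as:zero}, with $\cA$ an arbitrarily small neighborhood of the origin. Neither case of Theorem~\ref{thm:regular} uses the spectral radius condition.
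\end{remark}

\subsection{Examples and Sharpness}

Let $u=(u^1,u^2)$, $k=i_0=2$, $\cU=\{0\}$, and
\[
\dot x_1=u^1,\qquad\dot x_2=\psi(x_1)u^2,\qquad\dot x_3=-x_3+u^2,\qquad y_i=x_i\quad(i=1,2).
\]
Take $K_i=X_i=1$ and $\varsigma_i=\vartheta$. Use no damping for the first task ($T_1=I$, $\Theta_1=0$) and $\lambda_2=1$ for the second:
\[
u^1=\dot y_1^\star-\gamma_1\xt_1,\qquad u^2=\frac{\psi}{1+\psi^2}\,(\dot y_2^\star-\gamma_2\xt_2).
\]
Let $y_1^\star=1+\sin t$, and let $\cY$ consist of the shifts of the periodic reference specified below. In the next two cases the zero dynamics is $\dot x_3=-x_3+u^2$ with $|u^2|\le1$, so Assumption~\ref{as:zero} holds with nested boxes.

\emph{Isolated crossings.} Let $\psi=(x_1-1)^{\mathsf n}$ with $\mathsf n$ a positive odd integer, and let $\dot y_2^\star=\sin^{\mathsf n}t$. Assumption~\ref{as:comp} holds with $\hat u_1=(\dot y_1^\star,0)$, $\hat u_2=P_2(0,1)$, and $\theta=0$, because $\hat a_2=\psi(x_1)-\psi(y_1^\star)$. Corollary~\ref{cor:main}(b) thus gives asymptotic tracking through infinitely many singular instants.

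Small damping cannot simply be replaced by none here. With $\lambda_2=0$, constant gains, $\xt_1\equiv0$, and $\xt_2(\pi/2)\ne0$, the input is $u^2=1-\gamma_2\xt_2/\sin^{\mathsf n}t$, where $\dot{\xt}_2=-\gamma_2\xt_2$. Hence $x_3$ escapes to infinity at $t=\pi$.

Return to $\lambda_2=1$, with constant gains and $\xt_1\equiv0$. Then
\[
\dot{\xt}_2=-\frac{\gamma_2\psi^2\xt_2+\psi}{1+\psi^2},\qquad\psi=\sin^{\mathsf n}t .
\]
Integrate over $I=[2\pi j,2\pi j+h]$, where $j\in\mathbb N$ and $h=\gamma_2^{-1/(2\mathsf n+1)}$. Since $\gamma_2\int_I\psi^2\le1$, we get $3\sup_I|\xt_2|\ge\frac12\int_I\psi\ge ch^{\mathsf n+1}$. Therefore
\[
\limsup_{t\to\infty}|\xt_2(t)|\ge c\,\gamma_2^{-(\mathsf n+1)/(2\mathsf n+1)},
\]
whatever $\gamma_1$ is. As $\mathsf n$ is arbitrary, the bound $C\gamma_{i_0}^{-1/2}$ from Corollary~\ref{cor:main}(a) cannot be replaced, for the whole class of systems, by one with a larger exponent.

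\emph{Singular intervals.} Let $\psi$ be smooth, positive for $x_1<0.01$, and zero otherwise. Let $\dot y_2^\star=\psi(y_1^\star)\cos t$, and take $\hat u_1$ as before and $\hat u_2=P_2(0,\dot y_1^\star)$. Here $\cN_2=\{x_1=0.01\}$ is met at isolated times. We may take $\ell=2\pi$ and $\theta=1-\arccos(0.99)/\pi$. Since $\Lambda=2\vartheta+2\mathsf L$, Assumption~\ref{as:comp} holds for large $\vartheta$. Asymptotic tracking follows, although the second task is singular more than $95\%$ of the time along the reference.

\begin{remark}
Some compatibility condition is unavoidable. Suppose that any sequence of controllers keeps $x$ in $\cC$ on $[0,t_1]$, uses bounded input energy, and makes $\xt_0$ tend uniformly to zero. Lemma~\ref{lem:compact}(a) then gives an $i_0$-exact trajectory along which $J_0u=-d_0$ has a square integrable solution. In the first example with $\dot y_2^\star=\cos t$, this would require $u^2=\cos t/\sin^{\mathsf n}t$, which is not square integrable across a crossing. Assumption~\ref{as:comp}(a) is a uniform strengthening of this necessary condition. We do not claim that it is itself necessary.
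\end{remark}

\section{Conclusion}

We have extended the ultimate boundedness theorem of \cite{ALP} in two directions. Small damping and small references can be replaced by large gains and an attractor of the zero dynamics. In addition, the guaranteed tasks may pass through compatible singularities, and remain singular for a limited fraction of time, while their errors converge with bounded input energy per unit time.

Several questions remain open:
1) the function $\omega$ comes from a compactness argument, and an explicit form would be needed for tuning;
2) the initial tracking errors must be small, and in Theorem~\ref{thm:main} their allowed size depends on the initial gains;
3) at singularities the input is bounded in energy, and we have not proved a pointwise bound independent of the gains;
4) exact convergence uses unbounded gains, whose sensitivity to measurement noise we have not studied; and
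5) incompatible references are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

By local boundedness, every limit value of $u$ is the first component of a limit value of $Z$. Hence $\cK[Z]$ projects onto $\cK[u]$. The map $t\mapsto\cK[Z](t,x(t))$ is upper semicontinuous with compact values, and is therefore measurable. Filippov's selection lemma \cite[Theorem 8.2.10]{AF} states that a measurable selection of the continuous image of a measurable closed-valued map is the image of a measurable selection. This gives $Z(t)$. By continuity, $F\le0$ at all limit values of $Z$, and by convexity $F\le0$ on their convex hull.

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

(a) Uniform integrability makes the $x_n$ equicontinuous. Compactness of $\cY$ and the Arzel\`a--Ascoli and Dunford--Pettis theorems give the subsequence. Since $f(x_n)$ and $G(x_n)$ converge uniformly, we can pass to the limit in the integral form of \eqref{eq:plant}.

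(b) Suppose that the assertion fails for each $\rho=1/n$. Shift the intervals to start at zero and apply (a). The limit input has $L^2$ norm at most $N$, so the limit trajectory is $i$-exact. If $x(t)\notin\cZ$, then $\dist(x_n(t),\cZ)>1/n$ for large $n$. By the reverse Fatou lemma, $x$ spends time at least $\mu+\varepsilon$ in $\cZ$ during $[0,t_\infty]$, a contradiction.

\section{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Let $\varpi(\delta)$ be the supremum of $|\int_IR_i|$ over all indices, gains, references, solutions, and intervals satisfying the hypotheses, or zero if there are none. It is nondecreasing, and it is bounded by \eqref{eq:aux}. The same inequalities bound $\|u\|_{L^2(I)}$ and $\|a_i\|_{L^1(I)}$ uniformly. We show that $\varpi(\delta)\to0$, treating each of the finitely many indices $i$ separately.

Fix $\varepsilon>0$. Take $\rho$ from Lemma~\ref{lem:compact}(b) with $\cZ=\cN_i$ and $\mu=0$. Choose a continuous function $\chi:\cD\to[0,1]$ with compact support in $\cD\setminus\cN_i$ that equals one on $\{x\in\cC:\dist(x,\cN_i)\ge\rho\}$. For $\delta\le\rho$, we have $\chi(x(t))=1$ outside a set of times of measure at most $\varepsilon$.

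Since $\hat u_{1:i}\in\cR(J_{1:i}^\top)$ and $J_{1:i}\hat u_{1:i}=\hat a_{1:i}-d_{1:i}$,
\[
\hat u_j=P_jJ_{1:i}^+(\hat a_{1:i}-d_{1:i})\qquad(j\le i).
\]
Let $\bar q$ be obtained from $q_i$ in \eqref{eq:key} by replacing each $\hat u_j$ with $-P_jJ_{1:i}^+d_{1:i}$. Then $\bar q$ is continuous on $\cW\times(\cD\setminus\cN_i)$ and belongs to $\cR(P_i)=\cR(W_i^\top)$. On the support of $\chi$ we have $\|q_i-\bar q\|\le C_\chi\|\xt_{1:i}\|$, where $C_\chi$ denotes constants that also depend on $\chi$. Thus $\nu=\chi(W_i^\top)^+\bar q$ is bounded and continuous on $\cW\times\cD$, and $W_i^\top\nu=\chi\bar q$. By \eqref{eq:a}, the feedback satisfies
\[
R_i=\nu^\top(a_i-\hat a_i-J_i\ut_{1:i-1})+(q_i-\chi\bar q)^\top\ut_i,
\]
and hence
\[
|R_i-\nu^\top a_i|\le C(1-\chi)\sqrt{D_i}+C_\chi\Big(\|\xt_{1:i}\|\big(1+\sqrt{D_i}\big)+\sum_{j<i}\sqrt{D_j}\Big).
\]
The left side is convex and the right side is concave in $Z$, with continuous coefficients. By Lemma~\ref{lem:lift}, the inequality holds along solutions. The Cauchy--Schwarz inequality gives
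\[
\int_I|R_i-\nu^\top a_i|\le C\sqrt\varepsilon+C_\chi\delta .
\]

The trajectories under consideration are uniformly H\"older continuous, because their inputs are bounded in $L^2$. The functions $t\mapsto\nu(w(t),x(t))$ therefore share a modulus of continuity $m_\chi$. Replace such a function by a step function of mesh $h$. Since $a_i=B_i^\top\dot{\xt}_i$, the integral of $a_i$ over any subinterval has norm at most $2\delta$. It follows that
\[
\Big|\int_I\nu^\top a_i\Big|\le Cm_\chi(h)+C_\chi\delta(1+\ell/h).
\]
Combining the last two bounds and letting first $\delta\to0$, then $h\to0$, and finally $\varepsilon\to0$ proves the lemma.

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}

We may assume that the closed $\varepsilon$-neighborhood of $\cA$ lies in $\cC_1$. Let $\mathsf T=\mathsf T_{\varepsilon/2}$. It suffices to treat $t_1\le2\mathsf T$, because the argument can then be restarted at $\mathsf T,2\mathsf T,\dots$ with shifted references.

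If no $\delta$ works, there are $(1/n)$-accurate trajectories $x_n:[0,t_n]\to\cC$, with $x_n(0)\in\cC_1$ and $t_n\le2\mathsf T$, for each of which one of the following holds: $x_n(t_n)$ lies on the boundary of $\cC$, or $t_n\ge\mathsf T$ and $\dist(x_n(t_n),\cA)>\varepsilon$. Since $\varrho_n\to0$ in $L^1$, the inputs are uniformly integrable. Apply Lemma~\ref{lem:compact}(a), and pass to a further subsequence with $\varrho_n\to0$ almost everywhere. The limit satisfies $\|u\|\le\mathsf M$ and is $i_0$-exact.

By Assumption~\ref{as:comp}(b), $x(t)\notin\cN_{i_0}$ for almost all $t<t_\infty$. At almost every such time, $x_n(t)\notin\cN_{i_0}$ for large $n$, and $a_0\to0$ along the sequence. Both $J_0^+$ and $\bar u$ are continuous there. From \eqref{eq:star} and upper semicontinuity of $\cU$, we obtain
\[
\dist\big(u_n(t),\ \bar u+\cU(w(t),x(t),\bar u)\big)\to0,\qquad\bar u=\bar u(w(t),x(t)).
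\]
By Mazur's lemma, some convex combinations of the tails of $(u_n)$ converge to $u$ almost everywhere. The set in the last display is closed and convex, so $u$ satisfies \eqref{eq:zero}. Thus $x$ is a solution of the zero dynamics starting in $\cC_1$. Either it reaches the boundary of $\cC$, or $t_\infty\ge\mathsf T_{\varepsilon/2}$ and $\dist(x(t_\infty),\cA)\ge\varepsilon$. Both alternatives contradict Assumption~\ref{as:zero}.

\end{document}
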